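\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every Multi-Source Extractor with Small Enough Error\\
Is Secure Against General Entangled Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
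\maketitle

\begin{abstract}
Chung, Li and Wu introduced the General Entangled (GE) model of leakage from independent sources. Their security theorem applies to extractors that are strong in all sources but one, and they handle other extractors by adding an independent source. We show that for extractors of small enough error, neither strongness nor the extra source is needed.

Every classical $t$-source extractor with $m$ output bits and error $\eps$ is, without modification, GE-secure with error $2^{m/2}\eps^{1/(2t-2)}$. Each source needs $\log(t/\eps)$ more bits of entropy. One chosen source needs a further $m$ bits, and that source may be revealed to the adversary. The theorem holds in a model that contains both the GE model and the quantum Markov model.

For security with one source revealed, and with $O(\log(1/\eps))$ additional entropy, the exponent $1/(2t-2)$ is optimal for every $t$. In the same setting and for $t\ge3$, classical error $2^{-\Omega(tm)}$ is necessary for any general theorem of this kind. We also show that a $t$-source extractor with sufficiently large logarithmic output length and sufficiently small inverse-polynomial error can be converted into a GE-secure extractor with long output on the same $t$ sources.
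\end{abstract}

\section{Introduction}

A multi-source extractor turns several independent weak random sources into nearly uniform bits. In cryptography the sources are often weak because an adversary has learned something about them, and the output should then look uniform to that adversary. If the devices that leak this information are entangled, the sources need not remain independent from the adversary's point of view, and the classical analysis does not apply.

Kasher and Kempe \cite{KK12} began the study of this problem. Chung, Li and Wu \cite{CLW14} then proposed the \emph{General Entangled (GE) model}. The adversary distributes an arbitrary state on registers $A_1,\dots,A_t$. The holder of source $X_i$ turns $A_i$ into a register $E_i$, by an operation depending on $X_i$, and the adversary collects $E_1,\dots,E_t$. The entropy of $X_i$ is measured given $E_i$ and the untouched registers $A_j$, $j\neq i$.

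The main theorem of \cite{CLW14} (Theorem 4.1 there) concerns extractors that are \emph{strong} in $t-1$ sources, meaning that the output stays uniform when those sources are revealed. For these extractors, security against a one-sided adversary (OA), who holds information on a single source, implies GE-security. For a general $t$-source extractor they construct a GE-secure extractor with $t+1$ sources.

Arnon-Friedman, Portmann and Scholz \cite{AFPS16} proved that every extractor is secure in the \emph{Markov model}, in which the sources are independent given the side information. Their error bound is $\sqrt{(t+1)2^{m-2}\eps}$; see also \cite{MSF25}. They noted that the two models are incomparable, that no extractor was known to be GE-secure without an underlying strong extractor, and that it was open whether Markov security implies GE-security for extractors that are not strong. Later work \cite{ABJO21,SFR25} considered more powerful adversaries, and proved security for specific extractors of inner-product type at high entropy. To our knowledge, the restriction to extractors that are strong in $t-1$ sources has remained in place for the GE model.

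\subsection{Sketch of Our Results}

We remove this restriction.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:intro}
Let $f$ be a classical $t$-source extractor with $m$ output bits and error $\eps$. Suppose that each source has $\log(t/\eps)$ bits of GE-entropy more than $f$ requires.
\begin{enumerate}
\item If $f$ is strong in a possibly empty set $S\subsetneq[t]$, then it is GE-secure and strong in $S$, with error $2^{m/2}\eps^{1/(2(t-|S|))}$.
\item If source $j$ has a further $m$ bits of entropy, then, with no strongness assumption, $f$ is GE-secure and strong in source $j$, with error $2^{m/2}\eps^{1/(2t-2)}$.
\end{enumerate}
\end{theorem}

For $|S|=t-1$ this is essentially the bound obtained by combining \cite{CLW14} with \cite{AFPS16}. That combination also covers $t=2$, because two-source extractors of small error are automatically strong (an argument of Barak, see \cite{Rao07}). The new cases are those with $t\geq3$. For fixed $t$, every extractor with error $2^{-\Omega(k)}$ is GE-secure with error $2^{-\Omega(k)}$, once its output is cut to a small enough constant fraction of $k$.

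The exponent gets worse as $t$ grows, which does not happen in the Markov model. This loss is real.

\begin{theorem}[informal, see Theorem~\ref{thm:tight}]
Allow each source $C\log(1/\eps)$ bits of additional entropy, for any constant $C$. The exponents in Theorem~\ref{thm:intro} are optimal, in item 1 for every nonempty $S$, and in item 2. Moreover, for $t\geq3$ and every $\gamma\in(0,1)$, there are extractors with error $2^{-(t-2-\gamma)m/2}$, strong in one source, whose GE error is $1-o(1)$ when that source is revealed.
\end{theorem}

These examples use sources of unequal lengths and entropy thresholds. They show in particular that the lossless OA--GE equivalence of \cite{CLW14} is false for extractors that are strong in only $t-2$ sources.

\paragraph{Long outputs.} The factor $2^{m/2}$ limits the output length of the unmodified extractor. If the extractor outputs $c\log(n/\delta)$ bits with error $(\delta/n)^{c't}$, for suitable constants $c,c'$, we can lift this limit without a new source. The resulting extractor has error $O(t\delta)$. From each source it outputs all the entropy above the original threshold, up to a loss of $O(\log^3(n/\delta)+t\log(n/\delta))$ bits (Theorem~\ref{thm:long}).

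\paragraph{Interactive leakage.} Security survives if the leakage is followed by a protocol with fresh entanglement, any number of rounds, and $b$ qubits of communication. The cost is one bit of entropy per source and a factor $4^b$ in the error (Corollary~\ref{cor:interactive}).

\subsection{The Model}

The simulation argument of \cite{CLW14} rests on one property of GE leakage. For each $i$, the side information can be produced from the other sources together with a register $F_i$ that leaves $X_i$ with high entropy. We take this property as a definition, and we also allow the sources to be independent only given a classical variable known to the adversary. The resulting \emph{Locally Simulatable (LS) model} contains both the GE model and the Markov model. Our security results hold in the LS model, and our attacks are in the GE model.

\subsection{From Classical Security to GE-Security}

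There are $t$ simulations, one for each source. Each reveals the other $t-1$ sources, which is why strongness is needed if only one of them is used. We use them together.

Side information defines a quadratic form on functions of the sources, which records how well the pretty good measurement predicts them. This form is familiar from \cite{KT08,BFS17,AFPS16}. Let $K$ be the corresponding operator. The $i$th simulation gives $K\preceq T_i$, where $T_i$ is a classical noise operator that acts on the $i$th source alone. The $T_i$ commute, and therefore
\[
K\preceq (T_1T_2\cdots T_t)^{1/t}.
\]
The product on the right describes classical side information gathered independently from each source, which every extractor withstands.

The inequality itself is an instance of the standard monotonicity of operator means \cite{KA80}. Our contribution is its use to combine the simulations. The closest earlier result we know is due to Bannink et al.\ \cite{BBBLL19}. They used hypergraph norms to show that a $t$-player XOR game with independent questions and entangled bias $\beta$ has classical bias at least $\beta^{2^t}$. That setting corresponds to one leaked bit per source.

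\subsection{Open Problems and Future Work}

Our attacks need one source to be revealed, so we have not determined the best exponent when no source is revealed. With one source revealed, the classical error needed for $m$ secure bits lies between roughly $2^{-(t-1)m}$ and $2^{-(t-2)m/2}$, and it would be good to close this gap. Our proof uses independence of the sources and does not extend to the general adversaries of \cite{ABJO21,SFR25}.

\subsection*{Organization}

Section~\ref{sec:prelim} collects background and Section~\ref{sec:model} defines the models. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:long} treats long outputs, Section~\ref{sec:tight} proves optimality, and Section~\ref{sec:interactive} treats interactive leakage.

\section{Preliminary}\label{sec:prelim}

Logarithms are to base two and all registers are finite-dimensional. We write $X=(X_1,\dots,X_t)$, $X_S=(X_i)_{i\in S}$ and $X_{-i}=(X_j)_{j\neq i}$. Throughout, $t\geq2$.

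\subsection{Quantum Information}

For a classical register $Z$ and any register $E$, let
\[
\dist(Z\mid E)=\tfrac12\,\|\rho_{ZE}-\mathcal U_Z\otimes\rho_E\|_1 ,
\]
where $\mathcal U_Z$ is the uniform distribution. This quantity does not increase when a channel is applied to $E$. The best probability of guessing $X$ from $E$ is $2^{-\Hmin(X|E)}$ \cite{KRS09}. This has the following standard consequences.

\begin{fact}\label{fact:entropy}
Applying a channel to $E$ does not decrease $\Hmin(X|E)$. If $B$ is a classical $\ell$-bit string, then $\Hmin(X|BE)\geq\Hmin(X|E)-\ell$. If $C$ is classical and $\Hmin(X|C)\geq k+\Delta$, then $\Hmin(X|C=c)\geq k$ except with probability at most $2^{-\Delta}$ over $c$.
\end{fact}

Consider an ensemble in which a label $V$ has distribution $p$ and label $v$ comes with a state $\rho^v$. For a real function $g$ of the label, put
\[
\rho_g=\sum_v p(v)g(v)\rho^v,\qquad \bar\rho=\sum_v p(v)\rho^v,\qquad
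Q(g)=\tr\big[(\bar\rho^{-1/4}\rho_g\,\bar\rho^{-1/4})^2\big],
\]
with inverses taken on the support of $\bar\rho$. We call the positive semidefinite quadratic form $Q$ the \emph{form of the ensemble}. The \emph{pretty good measurement} (PGM) of the ensemble has elements $p(v)\bar\rho^{-1/2}\rho^v\bar\rho^{-1/2}$.

\begin{lemma}\label{lem:form}
For every real $g$ the following hold.
\begin{enumerate}
\item $\|\rho_g\|_1^2\leq Q(g)$.
\item $Q(g)=\E[g(V)g(V')]$, where $V'$ is the outcome of the PGM on $\rho^V$.
\item $Q(g)$ does not increase if the same channel is applied to all the states $\rho^v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is H\"older's inequality $\|\bar\rho^{1/4}A\bar\rho^{1/4}\|_1\leq\|\bar\rho^{1/4}\|_4^2\,\|A\|_2=\|A\|_2$. Item 2 follows by expanding the trace. For positive $g$, item 3 is the data processing inequality for the sandwiched R\'enyi divergence of order two \cite{FL13}, applied to $\rho_g$ and $\bar\rho$. The general case follows by adding a large constant $c$ to $g$, because $Q(g+c)=Q(g)+2c\,\E g(V)+c^2$.
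\end{proof}

\subsection{Independent Source Extractors}

\begin{definition}
A function $f:\zo^{n_1}\times\dots\times\zo^{n_t}\to\zo^m$ is an \emph{$S$-strong $(k_1,\dots,k_t;\eps)$ extractor} if $\dist(f(X)\mid X_S)\leq\eps$ for all independent $X_1,\dots,X_t$ with $\Hmin(X_i)\geq k_i$. When $S=\emptyset$ we omit ``$S$-strong''.
\end{definition}

\subsection{Seeded Extractors}

A function $\Ext:\zo^n\times\zo^d\to\zo^\ell$ is a \emph{strong $(k,\delta)$ seeded extractor} if $\dist(\Ext(X,U)\mid U)\leq\delta$ whenever $\Hmin(X)\geq k$ and $U$ is uniform and independent. It is \emph{quantum-proof} if $\dist(\Ext(X,U)\mid UE)\leq\delta$ whenever $\Hmin(X|E)\geq k$ and $U$ is uniform and independent of $XE$. We use the next two results only in Section~\ref{sec:long}.

\begin{theorem}[\cite{GUV09}]\label{thm:guv}
For all $k\leq n$ and $\delta>0$ there is an explicit strong $(k,\delta)$ seeded extractor with $d=O(\log(n/\delta))$ and $\ell=\lfloor k/2\rfloor$, provided $k$ is at least a sufficiently large constant times $\log(n/\delta)$.
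\end{theorem}

\begin{theorem}[\cite{DPVR12}, Corollary 5.4]\label{thm:dpvr}
For $4\log(1/\delta)+O(1)\leq k\leq n$ there is an explicit quantum-proof strong $(k,\delta)$ seeded extractor with $d=O(\log^3(n/\delta))$ and $\ell=k-4\log(1/\delta)-O(1)$.
\end{theorem}

\section{Adversarial Model}\label{sec:model}

\subsection*{The General Entangled Model}

A \emph{GE source} \cite{CLW14} consists of independent $X_1,\dots,X_t$, a possibly mixed state $\rho_0$ on $A_1\cdots A_t$, and channels $\Phi_i^{x_i}$ from $A_i$ to $E_i$. When $X=x$, the adversary holds $E=E_1\cdots E_t$ in the state $(\Phi_1^{x_1}\otimes\dots\otimes\Phi_t^{x_t})(\rho_0)$. The \emph{GE-entropy} of $X_i$ is $\Hmin(X_i|E_iA_{-i})$, evaluated when only the $i$th channel has acted.

\subsection*{The Locally Simulatable Model}

\begin{definition}\label{def:ls}
Let $W$ be classical and let $X_1,\dots,X_t$ be independent given $W$. Let $E$ be in the state $\rho^{w,x}$ when $(W,X)=(w,x)$. This is an \emph{LS source with entropies $(k_1,\dots,k_t)$} if for every $i$ there are states $\sigma_i^{w,x_i}$ of a register $F_i$, and channels $\Lambda_i^{w,x_{-i}}$, such that
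\[
\rho^{w,x}=\Lambda_i^{w,x_{-i}}(\sigma_i^{w,x_i})\qquad\text{and}\qquad \Hmin(X_i|WF_i)\geq k_i .
\]
A function $f$ is an \emph{LS-secure $S$-strong $(k_1,\dots,k_t;\eps)$ extractor} if $\dist(f(X)\mid X_SWE)\leq\eps$ for all such sources. GE-security is defined in the same way, using GE sources.
\end{definition}

\subsection*{Special Cases}

A GE source is an LS source with the same entropies. Take $W$ trivial, $F_i=E_iA_{-i}$, $\sigma_i^{x_i}=\Phi_i^{x_i}(\rho_0)$ and $\Lambda_i^{x_{-i}}=\bigotimes_{j\neq i}\Phi_j^{x_j}$. An OA source is a GE source in which only one register $A_i$, and one register $E_i$, is nontrivial.

A \emph{Markov source} \cite{AFPS16} satisfies $I(X_i:X_{-i}|E)=0$ for all $i$, and its entropies are $\Hmin(X_i|E)$. Apply the structure theorem for quantum Markov chains \cite{HJPW04} to one source after another. It shows that $E$ consists of a classical label $W$ and registers $F_1,\dots,F_t$ such that the pairs $X_iF_i$ are independent given $W$. So a Markov source is also an LS source with the same entropies.

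\section{Equivalence between Classical Security and GE-Security}\label{sec:main}

An LS-secure or GE-secure extractor is in particular a classical extractor. The following is a converse.

\begin{theorem}\label{thm:main}
Let $f$ have $m$ output bits, let $0<\eps<1$, and put $k_i'=k_i+\log(t/\eps)$.
\begin{enumerate}
\item Let $S\subsetneq[t]$ and $r=t-|S|$. If $f$ is an $S$-strong $(k_1,\dots,k_t;\eps)$ extractor, then it is an LS-secure $S$-strong $(k_1',\dots,k_t';\,2^{m/2}\eps^{1/(2r)})$ extractor.
\item Let $j\in[t]$. If $f$ is a $(k_1,\dots,k_t;\eps)$ extractor, then it is an LS-secure $\{j\}$-strong $(k_1',\dots,k_j'+m,\dots,k_t';\,2^{m/2}\eps^{1/(2t-2)})$ extractor.
\end{enumerate}
In particular, both conclusions hold in the GE model.
\end{theorem}

\subsection*{Combining the Simulations}

\begin{lemma}\label{lem:mean}
Let $T_1,\dots,T_r$ be commuting self-adjoint operators on a finite-dimensional space. If $0\preceq K\preceq T_i$ for all $i$, then $K\preceq(T_1\cdots T_r)^{1/r}$.
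\end{lemma}

\begin{proof}
Let $\delta>0$. Inversion reverses the order of positive definite operators, so $(K+\delta)^{-1}\succeq(T_i+\delta)^{-1}$ for each $i$. Average over $i$, and apply the arithmetic--geometric mean inequality in a common eigenbasis of the $T_i$:
\[
(K+\delta)^{-1}\succeq\frac1r\sum_i(T_i+\delta)^{-1}\succeq\prod_i(T_i+\delta)^{-1/r}.
\]
Invert again and let $\delta\to0$.
\end{proof}

Fix an LS source and a set $S\subsetneq[t]$, and let $r=t-|S|$. For each $w$ and each $i\notin S$, consider the ensemble with probabilities $\Pr[X_i=x_i|W=w]$ and states $\sigma_i^{w,x_i}$. Let $P_i(x_i'|w,x_i)$ be the probability that its PGM returns $x_i'$ on $\sigma_i^{w,x_i}$.

We define a classical random variable $X'$ as follows. Set $X'_S=X_S$. Given $(W,X)$, draw the $X_i'$ with $i\notin S$ independently from $P_i(\cdot|W,X_i)$. Here the registers $F_i$ are prepared and measured separately; they need not exist together in the real leakage process.

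\begin{proposition}\label{prop:collision}
For every function $f$ with $m$ output bits,
\[
\dist(f(X)\mid X_SWE)\leq\tfrac12\,2^{m/2}\big(\Pr[f(X)=f(X')]-2^{-m}\big)^{1/(2r)}.
\]
\end{proposition}

\begin{proof}
We work with real functions on the support of $(W,X)$, with inner product $\ip gh=\E[g(W,X)h(W,X)]$. All ensembles below have label $(W,X)$.

\emph{(Step 1) One inequality for each source.} Let $\ip g{Kg}$ be the form of the ensemble with states $\kb{w,x_S}\otimes\rho^{w,x}$. For $i\notin S$, let $\ip g{T_ig}$ be the form of the ensemble with states $\kb{w,x_{-i}}\otimes\sigma_i^{w,x_i}$. The operators $K$ and $T_i$ are taken self-adjoint. A single channel turns the second ensemble into the first: it reads $(w,x_{-i})$, applies $\Lambda_i^{w,x_{-i}}$, and keeps $(w,x_S)$. By Lemma~\ref{lem:form}(3), $0\preceq K\preceq T_i$.

\emph{(Step 2) The $T_i$ commute.} The states of the second ensemble are block diagonal, with blocks indexed by $(w,x_{-i})$. Within a block, $X_i$ has distribution $\Pr[X_i=\cdot\,|W=w]$, by conditional independence. So the PGM reads $(w,x_{-i})$ and returns $x_i'$ with probability $P_i(x_i'|w,x_i)$. The joint distribution of a label and its PGM outcome is symmetric, so Lemma~\ref{lem:form}(2) gives
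\[
(T_ig)(w,x)=\sum_{x_i'}P_i(x_i'|w,x_i)\,g(w,x_i',x_{-i}).
\]
For each $w$, these operators act on different coordinates, so they commute. Their product $T=\prod_{i\notin S}T_i$ satisfies $\ip g{Tg}=\E[g(W,X)g(W,X')]$. By Lemma~\ref{lem:mean}, $K\preceq T^{1/r}$.

\emph{(Step 3) The trace distance.} For $z\in\zo^m$ let $g_z(x)=\mathbf 1[f(x)=z]-2^{-m}$. Then
\[
\sum_z g_z(x)g_z(x')=\mathbf 1[f(x)=f(x')]-2^{-m}.
\]
Hence $\sum_z\ip{g_z}{g_z}\leq1$ and $\sum_z\ip{g_z}{Tg_z}=\Pr[f(X)=f(X')]-2^{-m}$. Take $\rho_{g_z}$ in the first ensemble. Lemma~\ref{lem:form}(1) and Cauchy--Schwarz give
\[
2\dist(f(X)\mid X_SWE)=\sum_z\|\rho_{g_z}\|_1\leq\Big(2^m\sum_z\ip{g_z}{Kg_z}\Big)^{1/2}.
\]
Let $(e_a)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\theta_a\geq0$. Put $c_a=\sum_z\ip{g_z}{e_a}^2$, so that $\sum_ac_a\leq1$. By Step 2 and H\"older's inequality,
\[
\sum_z\ip{g_z}{Kg_z}\leq\sum_ac_a\theta_a^{1/r}\leq\Big(\sum_ac_a\theta_a\Big)^{1/r}=\Big(\sum_z\ip{g_z}{Tg_z}\Big)^{1/r}.\qedhere
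\]
\end{proof}

\subsection*{The Classical Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For item 2 we take $S=\{j\}$, so that $r=t-1$. By Proposition~\ref{prop:collision}, in both cases it suffices to show
\begin{equation}\label{eq:collision}
\Pr[f(X)=f(X')]\leq2^{-m}+2\eps .
\end{equation}
Let $C=(W,(X_i')_{i\notin S})$. The pairs $(X_i,X_i')$ are independent given $W$, so the sources are independent given $C$. For the same reason, $\Hmin(X_i|C)$ equals $\Hmin(X_i|WX_i')$ if $i\notin S$, and equals $\Hmin(X_i|W)$ if $i\in S$. In both cases it is at least $\Hmin(X_i|WF_i)$, by data processing.

\emph{Item 1.} By Fact~\ref{fact:entropy} and a union bound, except with probability $\eps$ over $c$, every $X_i$ has min-entropy at least $k_i$ given $C=c$. For such a $c$, the output $f(X)$ is $\eps$-close to uniform given $X_S$, while $f(X')$ is a function of $X_S$. So the two agree with probability at most $2^{-m}+\eps$. This proves \eqref{eq:collision}.

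\emph{Item 2.} Let $C'=(C,f(X'))$. Given $C$, the $m$-bit string $f(X')$ is a function of $X_j$ alone. Conditioning on it therefore keeps the sources independent, leaves the $X_i$ with $i\neq j$ unchanged, and costs $X_j$ at most $m$ bits of conditional min-entropy. So, except with probability $\eps$ over $c'$, every $X_i$ has min-entropy at least $k_i$ given $C'=c'$. For such a $c'$, the output $f(X)$ is $\eps$-close to uniform and $f(X')$ is constant. This proves \eqref{eq:collision} again.
\end{proof}

\section{Obtaining Long Outputs without an Extra Source}\label{sec:long}

We use a short output as a seed for the sources that produced it. This method comes from Gabizon, Raz and Shaltiel \cite{GRS06} and Shaltiel \cite{Sha08}, and Theorem~\ref{thm:main} makes it available against entangled side information. We also use the observation of \cite[Section 5.2]{CLW14} that the seed of a quantum-proof extractor only has to be close to uniform marginally.

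\begin{theorem}\label{thm:long}
There is a constant $c$ such that the following holds. Let $0<\delta<1/2$, $L=\log(n/\delta)$, $d=\lceil cL\rceil$ and $\eps=(\delta2^{-2d})^{2t}$. Let $f:(\zo^n)^t\to\zo^d$ be a $(k,\dots,k;\eps)$ extractor, and let $h\leq n$. Then for some $\ell=h-k-O(L^3+tL)$, provided $\ell\geq1$, there is an LS-secure $(h,\dots,h;(3t+1)\delta)$ extractor on $t$ sources with $t\ell$ output bits. It is computable in polynomial time with one call to $f$.
\end{theorem}

\begin{proof}
Let $a=\Theta(L^3)$ be a sufficiently large bound on the seed length in Theorem~\ref{thm:dpvr}, and put $\ell=\lfloor h-k-2a-\log(t/\eps)\rfloor$. Note that $\log(t/\eps)\geq4\log(1/\delta)+8d$. So for large $c$, Theorems~\ref{thm:guv} and~\ref{thm:dpvr} provide
\begin{itemize}
\item a strong $(2a,\delta)$ extractor $\Ext_c:\zo^n\times\zo^d\to\zo^a$, and
\item a quantum-proof strong $(h-a,\delta)$ extractor $\Ext_q:\zo^n\times\zo^a\to\zo^\ell$.
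\end{itemize}
For $y\in\zo^d$, with indices taken modulo $t$, define
\[
V_i^y=\Ext_c(X_i,y),\qquad Z_i^y=\Ext_q(X_i,V_{i+1}^y).
\]
The new extractor computes $Y=f(X)$ and outputs $Z^Y=(Z_1^Y,\dots,Z_t^Y)$.

\emph{(Step 1) An independent seed.} Let $U$ be uniform on $\zo^d$ and independent of everything else. Fix $i$ and let $C=(W,U,V_i^U)$. Given $C$, the pair $X_iF_i$ is independent of $X_{-i}$, and $\Hmin(X_i|CF_i)\geq h-a$. Since $h\geq2a+\log(1/\delta)$, Fact~\ref{fact:entropy} gives
\[
\dist(V_{i+1}^U\mid C)=\dist(V_{i+1}^U\mid WU)\leq2\delta .
\]
Let $e(\gamma,v)\in[0,1]$ be the value of $\dist(\Ext_q(X_i,v)\mid F_i)$ conditioned on $C=\gamma$. For an independent uniform $v$, the mean of $e(C,v)$ is at most $\delta$. Therefore
\[
\dist(Z_i^U\mid CX_{-i}F_i)=\E\,e(C,V_{i+1}^U)\leq3\delta .
\]
A channel produces $(U,W,E,Z_{-i}^U)$ from $CX_{-i}F_i$. A hybrid argument over $i$ now gives $\dist(Z^U\mid UWE)\leq3t\delta$.

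\emph{(Step 2) The real seed.} Fix $y$ and let $W'=(W,V^y,Z^y)$. Given $W$, fixing $V^y$ and $Z^y$ imposes a separate condition on each source, so the sources are independent given $W'$. The variable $W'$ is a function of $(W,X_{-i},V_i^y,Z_i^y)$. Hence
\[
\Hmin(X_i|W'F_i)\geq\Hmin(X_i|WX_{-i}F_i)-a-\ell\geq h-a-\ell\geq k+\log(t/\eps).
\]
So we have an LS source with $W'$ in place of $W$ and with the same simulations. Theorem~\ref{thm:main}(1) with $S=\emptyset$ gives $\dist(Y\mid Z^yWE)\leq2^{d/2}\eps^{1/(2t)}\leq\delta2^{-d}$. Keeping only the unnormalized block in which $Y=y$, we get
\[
\tfrac12\big\|\rho_{Z^yWE\wedge Y=y}-2^{-d}\rho_{Z^yWE}\big\|_1\leq\delta2^{-d}.
\]
Summing over $y$ shows that $\rho_{Z^YWE}$ is within trace distance $\delta$ of $\rho_{Z^UWE}$. Together with Step 1, this proves the theorem.
\end{proof}

\subsection*{Instantiation}

Li \cite{Li15} constructed explicit three-source extractors for min-entropy $k\geq\log^Cn$, with output length $\Omega(k)$ and error $2^{-k^{\Omega(1)}}$, where $C$ is a constant. Take $k=\sqrt h$ and $\delta=2^{-k^\alpha}$ for a small constant $\alpha>0$. For $h\geq\log^{C'}n$, with $C'$ a large enough constant, Theorem~\ref{thm:long} gives an explicit GE-secure three-source extractor with $3h-O(\sqrt h)$ output bits and error $2^{-h^{\Omega(1)}}$. To apply \cite{CLW14} here one would need either a fourth source or strongness of the construction in two of its sources.

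\section{Optimality of the Security Loss}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Fix $t\geq2$, $\gamma\in(0,1)$ and $C\geq1$. In each of the following cases there are a $\{t\}$-strong $(k_1,\dots,k_t;\eps)$ extractor $f$ with $m$ output bits, and a GE source with entropies at least $k_i+C\log(1/\eps)$, with the stated property.
\begin{enumerate}
\item For $m=1$ and arbitrarily small values of $\eps$: \ $\dist(f(X)\mid X_tE)\geq\eps^{(1+\gamma)/(2t-2)}$.
\item For $t\geq3$, all large $m$, and $\eps=2^{-(t-2-\gamma)m/2}$: \ $\dist(f(X)\mid X_tE)\geq1-2^{-\Omega(m)}$.
\end{enumerate}
\end{theorem}

We may add sources that $f$ ignores and place them in $S$. So item 1 shows that the exponent $1/(2r)$ in Theorem~\ref{thm:main}(1) is optimal for every nonempty $S$. By \cite{AFPS16}, the extractor in item 1 is strongly OA-secure with error $O(\sqrt\eps)$. Thus for $t\geq3$ the lossless equivalence of \cite{CLW14} fails at $|S|=t-2$.

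\subsection{Weak Sources Have Small Bias on Suitable Random Parities}

Let $|v|$ denote Hamming weight and let $e_j$ be the $j$th unit vector of $\F^n$. For a distribution $X$ on $\F^n$, write $\widehat X(s)=\E(-1)^{s\cdot X}$. We identify a set with the uniform distribution on it.

Fix an even integer $p\geq2$. A \emph{star} is a translate of a set of unit vectors. A set is \emph{scattered} if any $p$ distinct elements of it have a sum of weight at least $2p$.

\begin{lemma}\label{lem:sunflower}
Let $J\geq p$. Every subset of $\F^n$ with at least $N=(2p)!\,J^{3p}$ elements contains a star or a scattered set of size $J$.
\end{lemma}

\begin{proof}
Take a maximal scattered subset $A$, and suppose that $|A|<J$. Every other element is at distance less than $2p$ from a sum of $p-1$ elements of $A$. So the whole set is covered by at most $J^{p-1}+J\leq J^p$ balls of radius $2p-1$. At least $(2p-1)!\,J^{2p}$ elements then lie at one distance $u<2p$ from one centre.

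Translate by this centre and view these elements as $u$-subsets of $[n]$. There are more than $u!\,(J-1)^u$ of them, so $J$ of them form a sunflower \cite{ER60}. Its petals are disjoint and have a common size. If this size is one, we have a star. Otherwise we have a scattered set, because the centre and the core cancel in a sum of an even number of elements.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $0<\lambda\leq1/2$, $J=\lceil\lambda^{-p}\rceil$ and $k=\lceil\log(N/\lambda)\rceil$, with $N$ as above. Suppose that a distribution $\mu$ on $\F^n$ satisfies
\begin{enumerate}
\item[(a)] $|\widehat\mu(v)|\leq\lambda^p$ whenever $|v|\geq2p$, and
\item[(b)] $\E_{s\sim\mu}\big(\frac1J\sum_{j\in I}(-1)^{s_j}\big)^p\leq2p^2\lambda^p$ for every $I\subseteq[n]$ of size $J$.
\end{enumerate}
Then for every $X$ with $\Hmin(X)\geq k$ and every $\eta>0$,
\[
\Pr_{s\sim\mu}\big[|\widehat X(s)|>\lambda^{1-\eta}\big]\leq(4\lambda^\eta)^p.
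\]
\end{lemma}

Note that $k=O_p(\log(1/\lambda))$ does not depend on $n$.

\begin{proof}
By Markov's inequality it suffices to show $\|\widehat X\|_{L_p(\mu)}\leq4\lambda$. By convexity we may assume that $X$ is uniform on $2^k$ points.

For a set $A$ of size $J$, the moment $\E_s\widehat A(s)^p$ is the mean of $\widehat\mu(a_1+\dots+a_p)$ over independent $a_i\in A$. The $a_i$ are distinct except with probability $p^2/J$. So if $A$ is scattered, (a) bounds the moment by $p^2/J+\lambda^p\leq2p^2\lambda^p$. If $A$ is a star, (b) gives the same bound. In both cases $\|\widehat A\|_{L_p(\mu)}\leq3\lambda$.

By Lemma~\ref{lem:sunflower}, we can partition the support of $X$ into such sets and fewer than $N$ remaining points. These points have total probability at most $\lambda$. The triangle inequality completes the proof.
\end{proof}

\subsection{The Extractor and the Attack}

Let $r=t-1$ and $\Delta=\lceil C\log(1/\eps)\rceil$. Let $B$ be a random $m\times n$ matrix over $\F$ such that, for every nonzero $a\in\F^m$, the distribution of $a^{\mathsf T}B$ satisfies (a) and (b).

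\paragraph{The extractor.} Choose a map $x_t\mapsto B(x_t)$ on $\zo^{n'}$ that samples $B$ from a uniform input, and define
\[
f(x_1,\dots,x_t)=B(x_t)\,(x_1+\dots+x_r).
\]
The thresholds are $k_1=\dots=k_r=k$, from Lemma~\ref{lem:bias}, and $k_t=n'-\Delta$. We choose $n'$ last. The statistical error $\zeta$ of the sampling can then be made arbitrarily small. It changes the two bounds below by at most $2^\Delta\zeta$, and we omit it, since our final inequalities have room to spare.

Fix independent sources that meet the thresholds. Call $B$ \emph{good} if $|\widehat X_i(a^{\mathsf T}B)|\leq\lambda^{1-\eta}$ for all $i\leq r$ and all $a\neq0$. For good $B$, every nonzero parity of the output has bias at most $\lambda^{(1-\eta)r}$. An event is at most $2^\Delta$ times as likely under $X_t$ as under the uniform distribution. So Lemma~\ref{lem:bias}, Parseval's identity and Cauchy--Schwarz give
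\begin{equation}\label{eq:ext}
\dist(f(X)\mid X_t)\leq\tfrac12\,2^{m/2}\lambda^{(1-\eta)r}+r\,2^{\Delta+m}(4\lambda^\eta)^p .
\end{equation}

\paragraph{The attack.} We use correlated additive masks, as in the example of \cite{KK12}, and let the masks sum to a random unit vector. Let $\sigma_1,\dots,\sigma_n$ be states of dimension $q$, and let $n=q\,2^{k+\Delta}$. All sources are uniform.

To prepare $\rho_0$, choose $j\in[n]$ uniformly, choose $R_1,\dots,R_r\in\F^n$ uniformly subject to $\sum_iR_i=e_j$, and keep no record of these choices. For $i\leq r$, the register $A_i$ holds $R_i$ and the leakage is $E_i=X_i+R_i$. The register $A_t$ holds $\sigma_j$ and is returned unchanged.

The GE-entropy of $X_t$ is $n'=k_t+\Delta$. For $i\leq r$, the registers $E_iA_{-i}$ are equivalent to $(X_i+e_j,R_{-i},\sigma_j)$, and the pair $(X_i+e_j,R_{-i})$ is independent of $j$. Guessing $X_i$ therefore amounts to guessing $j$ from $\sigma_j$, which succeeds with probability at most $q/n$. So the GE-entropy of $X_i$ is at least $k+\Delta$.

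The adversary can compute $V=\sum_{i\leq r}X_i+e_j$, and the output is $BV+Be_j$. Subtracting the known string $BV$, we obtain
\begin{equation}\label{eq:attack}
\dist(f(X)\mid X_tE)\geq\dist(Be_j\mid B\,A_t).
\end{equation}
Thus a single unknown index $j$ supplies the GE-entropy of all $r$ sources. The adversary loses its advantage once, whereas \eqref{eq:ext} gains a factor from each source.

\subsection{Instantiations}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(1)]
Fix a small $\eta>0$ and an even $p\geq(C+2)r/\eta$. Let $q\to\infty$, and put $\lambda=1/q$ and $\eps=q^{-(1-\eta)r}$. Then $J=q^p$ and $n=q^{O(1)}$. Implied constants may depend on $t,C,\eta,p$.

The matrix $B$ is a single row $s$. We let $s_j$ be correlated with the value of a random quadratic form at a vector $z_j$, and let $\sigma_j$ encode $z_j$ in its amplitudes. This is in the spirit of the vector-in-subspace problem \cite{Raz99}.

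\emph{(Step 1) The vectors.} Let $D=\binom q2$. For $z_1,\dots,z_n\in\{\pm1\}^q$, define unit vectors $u_j=D^{-1/2}(z_{ja}z_{jb})_{a<b}\in\mathbb R^D$. We claim that the $z_j$ can be chosen so that
\begin{equation}\label{eq:vectors}
|\ip{u_j}{u_l}|=O\Big(\frac{\log q}q\Big)\quad(j\neq l),\qquad
\Big\|\frac1J\sum_{j\in I}u_j\Big\|=O\Big(\frac{\log q}q\Big)\quad(|I|=J).
\end{equation}
Choose them independently and uniformly. We have $\ip{u_j}{u_l}=(\ip{z_j}{z_l}^2-q)/(2D)$, so the first bound holds with probability $1-o(1)$ by Hoeffding's inequality.

For a unit vector $\theta$, the variable $\xi_j=\sqrt D\ip\theta{u_j}$ is a quadratic polynomial in independent signs, with mean zero and variance one. By hypercontractivity \cite[Chapter 9]{OD14}, $\E e^{c\xi_j}\leq2$ for an absolute constant $c>0$. Hence
\[
\Pr\Big[\sum_{j\in I}\xi_j>3c^{-1}J\ln n\Big]\leq2^Jn^{-3J}.
\]
Take a union bound over at most $n^J$ sets $I$, and over $\theta$ in a $\frac12$-net of the sphere of size at most $5^D\leq5^J$. This gives the second bound with probability $1-o(1)$.

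\emph{(Step 2) The distribution $\mu$.} Let $G\in\mathbb R^D$ be a standard Gaussian vector, and put $g_j=\ip G{u_j}$. Let $H$ be the symmetric $q\times q$ matrix with zero diagonal and off-diagonal entries $G_{ab}$. Put $\tau=q^{-\eta}$. Let $\mathcal G$ be the event that $\max_j|g_j|\leq1/\tau$ and $\|H\|\leq3\sqrt q$. By standard Gaussian tail bounds, $\mathcal G$ fails with probability $q^{-\omega(1)}$. Given $G$, draw the bits $s_j$ independently with
\[
\E[(-1)^{s_j}\mid G]=\tau^2g_j\mathbf 1_{\mathcal G}\in[-\tau,\tau].
\]

We check (a). If $|v|\geq p/\eta$, then $|\widehat\mu(v)|\leq\tau^{|v|}\leq q^{-p}$. If $2p\leq|v|<p/\eta$, then Cauchy--Schwarz lets us remove the indicator:
\[
\widehat\mu(v)=\tau^{2|v|}\Big(\E\prod_{j:v_j=1}g_j\pm q^{-\omega(1)}\Big).
\]
By Wick's formula, the expectation is zero if $|v|$ is odd. Otherwise it is a sum of $O(1)$ products of $|v|/2\geq p$ covariances $\ip{u_j}{u_l}$ with $j\neq l$. By \eqref{eq:vectors} it is $O((\log q/q)^p)$. The factor $\tau^{2|v|}$ absorbs the constant and the logarithms, so (a) holds for large $q$.

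We check (b). Expand the $p$th power as an average over $p$-tuples in $I$. For a tuple of distinct indices, each sign may be replaced by its conditional mean. The other tuples form a fraction at most $p^2/(2J)$, and the replacement changes each of their terms by at most two. So, using \eqref{eq:vectors}, the left side of (b) is at most
\[
\frac{p^2}J+\tau^{2p}\,\E\Big(\frac1J\sum_{j\in I}g_j\Big)^p
\leq p^2q^{-p}+O\Big(\Big(\frac{\tau^2\log q}q\Big)^p\Big)\leq2p^2q^{-p}.
\]

\emph{(Step 3) The two errors.} The first term of \eqref{eq:ext} is $\eps/\sqrt2$. The second is $O(q^{Cr-\eta p})=O(q^{-2r})=o(\eps)$. So $f$ is $\{t\}$-strong with error $\eps$.

Take $\sigma_j=z_jz_j^{\mathsf T}/q$. Then $\tr(H\sigma_j)=(2\sqrt D/q)\,g_j$, and $2\sqrt D/q\geq1$. The matrix $\mathbf 1_{\mathcal G}H/(3\sqrt q)$ has norm at most one. So the right side of \eqref{eq:attack} is
\[
\tfrac12\,\E_s\big\|\E_j(-1)^{s_j}\sigma_j\big\|_1
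\geq\frac{\E\big[\mathbf 1_{\mathcal G}(-1)^{s_j}\tr(H\sigma_j)\big]}{6\sqrt q}
\geq\frac{\tau^2\,\E[\mathbf 1_{\mathcal G}\,g_j^2]}{6\sqrt q}>q^{-1/2-3\eta}
\]
for large $q$. This last quantity is at least $\eps^{(1+\gamma)/(2r)}$ once $(1+6\eta)/(1-\eta)\leq1+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(2)]
Put $\eta=\gamma/(3r)$ and $\lambda=2^{-(1-2\eta)m/2}$. By Hoeffding's inequality and a union bound, for large $m$ there is a multiset $\Gamma\subseteq\F^m$ of size $2^{\lceil(1-\eta)m\rceil}$ on which every nonzero parity has bias at most $\lambda$. Draw the columns of $B$ independently from $\Gamma$.

For $a\neq0$, the bits of $a^{\mathsf T}B$ are independent and have bias at most $\lambda$. So their joint distribution satisfies $|\widehat\mu(v)|\leq\lambda^{|v|}$. This gives (a), and it bounds the left side of (b) by $p^2/J+\lambda^p$. The first term of \eqref{eq:ext} is at most $\eps/2$. The second is $o(\eps)$ if $p$ is a large enough even constant.

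Take $q=1$, so that the leakage is classical. The string $Be_j$ always lies in $\Gamma$. So the right side of \eqref{eq:attack} is at least $1-|\Gamma|/2^m=1-2^{-\Omega(m)}$.
\end{proof}

\section{Application to Interactive Leakage}\label{sec:interactive}

Leakage in the GE model takes one round. Suppose that, after an LS leakage, the adversary and the $t$ parties also run a quantum protocol. The adversary starts with $WE$ and party $i$ starts with $X_i$. In addition, all of them share an arbitrary entangled state that is independent of $WXE$. The protocol has a fixed communication pattern, any number of rounds, and $b$ qubits of communication in total.

\begin{corollary}\label{cor:interactive}
Both parts of Theorem~\ref{thm:main} hold against the adversary's final state, if every entropy requirement is raised by one and the error is multiplied by $4^b$.
\end{corollary}

\begin{proof}
We use the usual method of guessing the transcript. By teleportation, we may assume that the communication consists of $2b$ classical bits. Let $H_0$ be the adversary's share of the entangled state, and let $H_1,\dots,H_t$ be the parties' shares.

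Fix a transcript $\pi$. Let each party run its part of the protocol alone, taking its incoming messages from $\pi$. Party $i$ sets a bit $B_i$ to one if its outgoing messages agree with $\pi$. The side information $(E,H_0,B_1,\dots,B_t)$ is locally simulatable, with registers $(F_i,B_i,H_{-i})$, where $H_{-i}$ denotes all the initial shares other than $H_i$. These shares are independent of $WX_iF_i$, so each entropy falls by at most one. Theorem~\ref{thm:main} therefore applies to this side information.

The unnormalized final state with transcript $\pi$ is obtained by projecting onto $B_1=\dots=B_t=1$ and then applying the adversary's own operations for $\pi$. This map is completely positive and does not increase trace, so it does not increase the trace norm. Summing over the $4^b$ transcripts proves the claim.
\end{proof}

\end{document}
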